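# Interactive Learning with Random Priorities for Minimax-Optimal Allocation and Pricing in Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that allocates scarce items while learning user preferences must post prices low enough to be accepted and high enough to keep the market stable. Consider $T$ rounds, $N$ users of whom at most $n$ are active at once, and $M$ items with known $R$-dimensional features. Erginbas, Phade and Ramchandran bounded social welfare regret and instability in this problem by $\widetilde O((NR)^{1/4}(nMT)^{3/4})$. We show that, for demands and capacities fixed in advance and $T\ge NM/n$, the minimax rate is $\widetilde\Theta(\sqrt{nMNRT})$. The users' right to reject offers therefore costs only logarithmic factors. With unknown features and long horizons, the minimax rate is $\widetilde\Theta(M\sqrt{nNT})$ for every rank $R\ge2$. Our algorithms draw a random priority for each user and rely on high-priority users to keep prices accurate for everyone. If arrivals may react to past offers, order $\sqrt T$ is still attainable, but an extra factor $\sqrt n$ can be forced.

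## 1 INTRODUCTION

Platforms for lodging, labor and retail recommend items that are in limited supply. They learn what users like from noisy feedback, and they use prices to reconcile individual choices with capacity constraints.

Erginbas et al. (2023a) formalized this task with two objectives. Social welfare regret measures the value lost relative to the best allocation. Instability measures the surplus that users would gain by choosing freely at the posted prices. In their model, a user rejects any offer priced above its value. Their main theorem bounds both objectives by $\widetilde O((NR)^{1/4}(nMT)^{3/4})$, and by $\widetilde O(\sqrt{nMNRT})$ if rejections are forbidden. We ask whether this gap is necessary.

**Main Challenges:** An arbitrarily small overcharge destroys the whole value of an offer, so the provider must discount an item by its uncertainty about the recipient. A discount, however, is seen by all $n$ active users, and each of them may then prefer that item. Capping prices at lower confidence bounds restores order $\sqrt T$, but it loses a factor $\sqrt n$ for this reason. To avoid the loss, the provider must leave most users only roughly explored and still know that few of them want to deviate.

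**Interactive Learning with Random Priorities (ILRP):** Each user receives a permanent random number $q_u\in(0,1]$, with small numbers meaning high priority. The provider may mark down her optimistic values by up to $n\mu q_u$, where $\mu$ is a target accuracy.

For intuition, take one item of capacity one. Among the $k$ users who value it most, one probably has $q_u\lesssim1/k$. The price before discounting is then at most about $n\mu/k$ below the $k$-th highest value, so the instability is about $n\mu\log n$. A recipient with confidence width $w$ needs a discount of only $(w-n\mu q_u)_+$. This costs at most $w^2/(4\mu q_u)$ over all users, and $1/q_u$ has logarithmic mean. The main work of the paper is to obtain such a guarantee for arbitrary demands and capacities, and for prices that depend on the priorities through the whole history.

**Our Contributions**

- With known item features, we achieve regret and instability $\widetilde O(\sqrt{nMNRT}+NM)$ when users can reject. For $T\ge NM/n$, this is optimal in all five parameters up to logarithms.
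- We give a polynomial-time version that loses a factor $\sqrt R$.
- With unknown features, we achieve $\widetilde O(M\sqrt{nNT})$ in polynomial time, compared with the earlier $\widetilde O(((N+M)R)^{1/4}(NMT)^{3/4})$. For long horizons this is optimal even at rank two.
- We show that the optimal dependence on $n$ requires constraints that do not react to the provider's offers.

### 1.1 Related Work

**Learning Stable Outcomes:** The model and the idea of discounting optimistic equilibrium prices are due to Erginbas et al. (2023a), whose bounds are the best we know for this problem. Jagadeesan et al. (2021) obtain order $\sqrt T$ for matching with transfers by applying optimism to the primal and dual programs, and we use the same duality gap. Their loss is continuous in the transfers, so a small overcharge has a small cost.

**Pricing with Rejections:** Erginbas et al. (2023b) maximize revenue from accept/reject feedback. Feng et al. (2026) study such feedback in two-sided markets. Their objectives do not include the instability that a discount causes among other users.

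**Linear and Combinatorial Bandits:** Without prices, our problem is a combinatorial semi-bandit (Kveton et al., 2015; Takemura et al., 2021). We borrow the staged data pools of Auer (2002) and Chu et al. (2011), and the confidence ellipsoids and determinant argument of Abbasi-Yadkori et al. (2011).

**Prices from Samples:** A solution that satisfies a random sample of constraints violates few others (Haussler and Welzl, 1987; Clarkson, 1995). Devanur and Hayes (2009) and Hsu et al. (2016) use related sampling arguments to learn prices when supplies are large. We need a guarantee for all capacities, with the sampled values themselves being learned. Our proof also subsamples items, in the spirit of Maurey's empirical method (Pisier, 1981).

## 2 PROBLEM SETTING

Inequalities, minima, maxima and positive parts of matrices are entrywise. The notation $\widetilde O$ hides an absolute constant and a fixed power of $\iota=\log(eNMT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

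User $u$ has an unknown mean reward $\Theta^*_{ui}\in[0,1]$ for item $i$. Each round reveals integer demands $d_u$ and capacities $c_i$. At most $n$ users are *active*, meaning $d_u>0$. Without loss of generality, $d_u\le M$ and $c_i\le n$.

An *allocation* $X$ is a set of user-item pairs containing each user at most $d_u$ times and each item at most $c_i$ times. We write $X_u$ for the bundle of user $u$, and $V(X)=\sum_{(u,i)\in X}V_{ui}$ for any real matrix $V$. Within a round, sums over users range over the active users.

### 2.1 Optimal Allocations and Equilibrium Prices

For prices $p\in\mathbb R_+^M$, define

$$W(V)=\max_XV(X),\qquad \psi_u(p;V)=\max_{|x|\le d_u}\sum_{i\in x}(V_{ui}-p_i),\qquad g(p;V)=\sum_u\psi_u(p;V)+\langle c,p\rangle .$$

The allocation constraints are totally unimodular, so linear programming duality gives $W(V)=\min_{p\ge0}g(p;V)$. A minimizer is an *equilibrium price* for $V$. The function $g$ is jointly convex in $(p,V)$ and nondecreasing in $V$.

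### 2.2 Problem Formulation

The provider offers an allocation $X$ at prices $p$. The offer $(u,i)$ is accepted exactly when $\Theta^*_{ui}\ge p_i$. The social welfare regret and the instability of the round are, respectively,

$$W(\Theta^*)-\sum_{(u,i)\in X}\Theta^*_{ui}\mathbf 1\{\Theta^*_{ui}\ge p_i\}
\qquad\text{and}\qquad
\sum_u\psi_u(p;\Theta^*)-\sum_{(u,i)\in X}(\Theta^*_{ui}-p_i)_+ .$$

Their sums over $T$ rounds are $\mathcal R^{SW}$ and $\mathcal R^I$. We put $\mathcal R=\max\{\mathcal R^{SW},\mathcal R^I\}$, which is at most $nMT$. The provider observes a noisy reward for every offered pair, accepted or not. These are the objectives and the feedback of Erginbas et al. (2023a, Section 2.3).

## 3 METHODOLOGY

**Assumption 1.** Rewards are independent and $\eta$-sub-Gaussian with means $\Theta^*_{ui}$.

**Assumption 2.** $\Theta^*_{ui}=\langle f_u,\phi_i\rangle$ for vectors in $\mathbb R^R$ of norm at most one. Without loss of generality, $R\le M$.

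**Assumption 3.** The sequence of demands and capacities is fixed before play. It is otherwise arbitrary, is unknown to the provider, and may depend on $\Theta^*$.

The first two assumptions are those of Erginbas et al. (2023a), although we need no initial estimate of $\Theta^*$. The third covers static markets and, by conditioning, exogenous random arrivals. Their analysis does not use it. Theorem 3 removes it, and Theorem 4(c) shows that the optimal rate requires it.

### 3.1 Contextual Interactive Learning with Random Priorities (CX-ILRP)

Suppose the $\phi_i$ are known. Let $S$ be the least positive integer with $2^{-S}\le(1+\eta)\sqrt{NR/(nMT)}$, and set

$$\epsilon_s=2^{-s},\qquad \mu=\epsilon_S,\qquad \lambda=nM\mu,\qquad \ell=\lceil\log_2n\rceil,\qquad K=14(\ell+1).$$

**Priorities.** Draw independent $q_u\in\{1,\frac12,\dots,2^{-\ell}\}$ with $\mathbb P(q_u\le2^{-j})=2^{-j}$ for $0\le j\le\ell$. Put $\tau_u=n\mu q_u$, and let $\tau$ be the matrix with entries $\tau_{ui}=\tau_u$. Let $P_j$ be the set of active users with $q_u\le2^{-j}$. Thus $P_0$ contains all active users and $P_{\ell+1}$ is empty. The matrix $\mathbf 1_{P_j}$ is one on the rows in $P_j$ and zero elsewhere.

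**Pools.** Observations are stored in disjoint pools $0,\dots,S$. If pool $s$ holds the items and rewards $(i_k,y_k)$ for user $u$, let

$$A^s_u=I+\sum_k\phi_{i_k}\phi_{i_k}^{\mathsf T},\qquad \hat f^s_u=(A^s_u)^{-1}\sum_ky_k\phi_{i_k}.$$

The *pool-$s$ interval* of $(u,i)$ has center $\langle\hat f_u^s,\phi_i\rangle$ and radius $\beta\|\phi_i\|_{(A^s_u)^{-1}}$, where $\beta=1+\eta\sqrt{2\log(4NMT(S+1)/\delta)}$.

**Residual market.** A pair is *cold* if its pool-0 interval is longer than $\sqrt\mu$. In each round, we greedily choose an inclusion-maximal allocation $F$ of cold pairs. The *residual market* has the same users and items, with the demands and capacities left after $F$. Its value matrix $\Theta$ is $\Theta^*$ with all cold entries replaced by zero. In the rest of this subsection, allocations, $W$ and $g$ refer to this market.

For a pair that is not cold, let $[L^s_{ui},U^s_{ui}]$ be the intersection of $[0,1]$ with its intervals from pools $0,\dots,s$, and let

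$$w^s_{ui}=\min\{\sqrt\mu,\ 2\beta\|\phi_i\|_{(A^s_u)^{-1}}\}.$$

For a cold pair, set $L^s_{ui}=U^s_{ui}=w^s_{ui}=0$. In both cases, $U^s-L^s\le w^s$.

**Candidates.** Define

$$V^s=\min_{0\le r\le s}\max\{L^r+\epsilon_r,\ U^r-\tau\},\qquad
\mathcal B_s=\{V:\ \min(L^s,V^s)\le V\le V^s+4K\epsilon_s\}.$$

Let $\mathcal C_s$ be the set of allocations that are optimal for some $V\in\mathcal B_s$. The information in an allocation, and the capped version of a price vector $p'$, are

$$I_s(X)=\sum_{(u,i)\in X}\frac{(w^s_{ui})^2}{q_u},\qquad
\operatorname{cap}(p',X,L)_i=\min\big(\{1,p'_i\}\cup\{L_{ui}:(u,i)\in X\}\big).$$

> **Algorithm 1 (CX-ILRP).** Draw the priorities once. In each round:
>
> 1. Choose $F$ and form the residual market.
> 2. For $s=1,\dots,S$, run *test $s$*, which passes if $I_s(X)\le\lambda\epsilon_s$ for all $X\in\mathcal C_{s-1}$. At the first failure, select a violating $X$, set $h=s-1$ and stop testing. If all tests pass, select any $X\in\mathcal C_S$ and set $h=S$.
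> 3. Take $V\in\mathcal B_h$ for which $X$ is optimal. Let $p'$ be an equilibrium price for $\max(V,U^h-\tau)$, and set $p=\operatorname{cap}(p',X,L^h)$.
> 4. Reset $p_i=1$ for items of residual capacity zero. Offer $F\cup X$ at prices $p$.
> 5. Store the rewards of $F$ in pool 0. If $h<S$, store those of $X\setminus F$ in pool $h+1$.

Ties are broken by fixed rules, and each $\mathcal C_s$ is formed only when needed. If forming it meets an empty interval, the algorithm offers only $F$, at prices one, and updates only pool 0.

The analysis rests on two lemmas. The first says that the intervals are valid.

**Lemma 1.** With probability at least $1-\delta/2$, every pool interval contains $\Theta^*_{ui}$ in every round.

The second is the central step. It gives conditions under which the equilibrium prices of a partly pessimistic matrix are nearly optimal for the true market.

**Lemma 2.** With probability at least $1-\delta/2$ over the priorities, the following holds in every round, simultaneously for all matrices $V$ and all $\Lambda\ge0$. Suppose that

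- **(a)** $V\ge\Theta-\tau$;
- **(b)** $W\big(V+K(\Theta-V)_+\circ\mathbf 1_{P_j}\big)\le W(V)+2^{-j}\Lambda$ for $0\le j\le\ell$, where $\circ$ is the entrywise product;
- **(c)** some optimal allocation $X$ for $V$ satisfies $\sum_{(u,i)\in X}(V_{ui}-\Theta_{ui})_+/q_u\le\Lambda$.

Then every equilibrium price $p$ for $V$ satisfies $g(p;\Theta)\le W(V)+\widetilde O(\Lambda+\lambda)$.

Tests that pass establish these conditions. A test that fails supplies enough information to pay for the round. This gives our main result.

**Theorem 1.** Under Assumptions 1–3 with known item features, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$\mathcal R^{SW},\ \mathcal R^I=\widetilde O\big((1+\eta)\sqrt{nMNRT}+NM\big).$$

The first term dominates when $T\ge NM/(nR)$. It improves the earlier bound by the factor $(nMT/(NR))^{1/4}$, which exceeds one whenever that bound is below the trivial $nMT$.

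### 3.2 Efficient and Low-Rank Allocation and Pricing

The tests in Algorithm 1 may require enumerating allocations. A variant avoids this and also handles unknown features.

**Theorem 2.** Under Assumptions 1 and 3, there are policies that solve $O(\iota^3)$ allocation linear programs per round and satisfy the following with probability at least $1-\delta$.

- **(a)** Under Assumption 2 with known item features, $\mathcal R=\widetilde O((1+\eta)R\sqrt{nMNT}+NM)$.
- **(b)** Without features, for every $\Theta^*\in[0,1]^{N\times M}$, $\mathcal R=\widetilde O((1+\eta)M\sqrt{nNT})$.

### 3.3 Allowing the Constraints to React

**Theorem 3.** Under Assumptions 1 and 2 with known item features, suppose demands and capacities may depend on the past. With probability at least $1-\delta$, a polynomial-time policy has no offer rejected and achieves $\mathcal R=\widetilde O((1+\eta)nR\sqrt{MNT}+nMN)$.

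## 4 LOWER BOUNDS

**Theorem 4.** Let $2\le n\le N$, and let rewards be Gaussian with variance one. In each case below, every randomized policy has an instance satisfying Assumption 2 on which the stated bound holds.

- **(a)** With known features, fixed constraints, $R\le M$ and $T\ge NM/n$: $\ \mathbb E\mathcal R^{SW}\ge\sqrt{nMNRT}/60$.
- **(b)** With unknown features, fixed constraints, $R\ge2$ and $T\ge M^2N^3/n$: $\ \mathbb E\mathcal R\ge M\sqrt{nNT}/432$.
- **(c)** With known features, $M=R=1$, $N\ge2n$, $T\ge n^2N^3$ and demands that react to past offers: $\ \mathbb E\mathcal R\ge n\sqrt{NT}/432$.

Taking $\delta=1/(2nMT)$ turns our upper bounds into bounds in expectation. Parts (a), (b) and (c) then match Theorems 1, 2(b) and 3, respectively, up to logarithms. Part (b) also shows that the rate $\widetilde O(\sqrt{NM(N+M)RT})$, stated by Erginbas et al. (2023a) for low-rank markets without rejections, cannot extend to users who reject.

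## 5 CONCLUSION

We have determined the minimax rate of allocation and pricing with rejections, up to logarithms, for both known and unknown features. With known features, random priorities remove the cost of rejections. With unknown features, rejections remove the worst-case benefit of low rank at long horizons.

We have not optimized the logarithmic factors or evaluated the algorithms empirically. Two questions remain open: attaining Theorem 1 in polynomial time, and finding the sharp rate when every demand is much smaller than $M$.

---

# Supplementary Materials

## A DEFINITIONS AND PRELIMINARIES

For a market with values $\Theta\in[0,1]^{N\times M}$, define

$$\operatorname{gap}(X,p)=g(p;\Theta)-\Theta(X),\qquad \gamma(p)=g(p;\Theta)-W(\Theta)\ge0 .$$

The *envy* of user $u$ holding a bundle $x$ with $|x|\le d_u$ is

$$e_u(x,p;V)=\psi_u(p;V)-\sum_{i\in x}(V_{ui}-p_i)\ge0.$$

**Lemma 3.** Let $X$ be an allocation.

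- **(i)** If all offers in $X$ are accepted at $p$, both losses of the round are at most $\operatorname{gap}(X,p)$. This remains true if further feasible offers are added.
- **(ii)** If $0\le L\le\Theta$, $p'\ge0$ and $p=\operatorname{cap}(p',X,L)$, then all offers in $X$ are accepted, and
$$g(p;\Theta)\le g(p';\Theta)+n\sum_i\max_{u:(u,i)\in X}(p'_i-L_{ui})_+ ,$$
where an empty maximum is zero.
- **(iii)** If $p'$ is an equilibrium price for $V$, then $\sum_{(u,i)\in X}(p'_i-V_{ui})_+\le W(V)-V(X)$.

*Proof.* Part (i) follows from $W(\Theta)\le g(p;\Theta)$ and $\sum_{(u,i)\in X}p_i\le\langle c,p\rangle$. Further offers contribute nonnegative welfare and surplus.

For (ii), acceptance follows from $p_i\le L_{ui}\le\Theta_{ui}$. Truncating prices at one does not increase $g$. Lowering one price by $z$ increases each $\psi_u$ by at most $z$ and does not increase $\langle c,p\rangle$.

For (iii),

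$$W(V)=g(p';V)\ge\sum_{(u,i)\in X}\big[(V_{ui}-p'_i)_++p'_i\big]=V(X)+\sum_{(u,i)\in X}(p'_i-V_{ui})_+ .\qquad\square$$

Call an observation *repeated* if its pair was stored in the same pool in an earlier round. Each user has at most $M$ other observations per pool.

**Lemma 4.** For each user and pool, the sum of $\|\phi_i\|^2_{A^{-1}}$ over repeated observations is at most $2R\log(1+MT)$. Here $A$ is the design matrix at the start of the round of the observation.

*Proof.* In one round, let $\Sigma=\sum\phi_i\phi_i^{\mathsf T}$ over the user's repeated observations. These items are distinct and already appear in $A$, so $\Sigma\preceq A$. Apply $z\le2\log(1+z)$, valid on $[0,1]$, to the eigenvalues of $A^{-1/2}\Sigma A^{-1/2}$. This gives

$$\operatorname{tr}(A^{-1}\Sigma)\le2\log\det(A+\Sigma)-2\log\det A.$$

The next design matrix dominates $A+\Sigma$, and the last has determinant at most $(1+MT)^R$. Summing over rounds proves the claim. $\square$

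## B PROOFS FOR PRICING WITH RANDOM PRIORITIES

Coldness depends only on which pairs are stored in pool 0. By Assumption 3 and induction over rounds, the sets $F$ and the residual markets are therefore deterministic. In particular, they do not depend on the priorities.

Fix a round, a deterministic optimal allocation $X^*$ for $\Theta$, and $\alpha=1/K$. For prices $p,p'$, write $\bar p=(1-\alpha)p+\alpha p'$. We first show that $\gamma(p)$ is not much larger than $\gamma(\bar p)$ if high-priority users are nearly content with one bundle at both $p$ and $p'$. Applying this once per priority level will prove Lemma 2.

### B.1 Exchange Gains

Add $M$ dummy items with value and price zero, and use them to pad every bundle of user $u$ to size exactly $d_u$. Envy is unchanged. Let $O_u$ be a fixed padding of $X^*_u$.

For $z\in\mathbb R^{2M}$, form two lists: the coordinates outside $O_u$ in decreasing order of $z$, and those inside $O_u$ in increasing order. Define

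$$G_{u,k}(z)=(k\text{-th value of the outside list}-k\text{-th value of the inside list})_+ ,$$

with $G_{u,k}(z)=0$ if either list is too short. This is nonincreasing in $k$. Define $G^J_{u,k}$ in the same way using only the coordinates in a set $J$.

Write $a_u=\Theta_u-p$ and $\bar a_u=\Theta_u-\bar p$. A best bundle is obtained from $O_u$ by making all profitable exchanges in list order. Hence

$$\gamma(p)=\sum_u\sum_{k=1}^MG_{u,k}(a_u)+\sum_ip_i\big(c_i-|\{u:(u,i)\in X^*\}|\big).\tag{1}$$

**Lemma 5.** Let $\|B_u-\Theta_u\|_\infty\le\theta$, and let $\zeta=e_u(x,p;B)+e_u(x,p';B)$ for some bundle $x$. For integers $r\ge0$ and $k>2r$,

$$(1-\alpha)G_{u,k}(a_u)-G_{u,k-2r}(\bar a_u)\le4\theta+\frac{4\zeta}{r+1}.$$

*Proof.* The case $d_u=0$ is trivial. Drop the index $u$, and put $b=B_u-p$ and $b'=B_u-p'$.

*Making $x$ exactly optimal.* Let $y$ be the $d$-th largest coordinate of $b$. Define $z_i=\max(b_i,y)$ on $x$ and $z_i=\min(b_i,y)$ off $x$. Then $x$ consists of $d$ largest coordinates of $z$, and

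$$\|z-b\|_1=dy+\sum_i(b_i-y)_+-\sum_{i\in x}b_i=e(x,p;B).$$

Construct $z'$ from $b'$ in the same way, and put $\bar z=(1-\alpha)z+\alpha z'$.

*The exact case.* We claim that, for every $j\ge1$,

$$G_j(\bar z)\ge(1-\alpha)G_j(z).\tag{2}$$

The two lists for $z$ can be ordered to begin with $x\setminus O$ and $O\setminus x$, respectively. These sets have the same size $j_0$. If $j>j_0$, then $G_j(z)=0$. If $j\le j_0$, take any $i$ among the first $j$ outside coordinates and any $i'$ among the first $j$ inside coordinates. Then $i\in x$ and $i'\notin x$. Thus $z_i-z_{i'}\ge G_j(z)$ and $z'_i-z'_{i'}\ge0$, which proves (2).

*Perturbation.* We have $\|z-b\|_1+\|z'-b'\|_1=\zeta$. Outside a set of at most $r$ coordinates, both $|z_i-a_i|$ and $|\bar z_i-\bar a_i|$ are therefore at most $\theta'=\theta+\zeta/(r+1)$. Discarding the exceptional coordinates from the beginnings of the lists gives

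$$G_{k-r}(z)\ge G_k(a)-2\theta',\qquad G_{k-2r}(\bar a)\ge G_{k-r}(\bar z)-2\theta'.$$

Combine these with (2) for $j=k-r$. $\square$

### B.2 The Sampling Event

A union bound over all prices would cost $\widetilde O(M)$ for each of the $M$ values of $k$, which is too much. The next lemma reduces the cost to $\widetilde O(M/k)$.

Let $\kappa=12\alpha^{-2}\log(32nM)$. For $1\le k\le M$, put $r=\lfloor\alpha k\rfloor$ and $\rho=\min(1,\kappa/k)$. Note that $k-6r\ge1$. Define

$$H^J_{u,k}=(1-\alpha)\,G^J_{u,\lceil\rho(k-r)\rceil}(a_u)-G^J_{u,\lceil\rho(k-5r)\rceil}(\bar a_u).$$

**Lemma 6.** For all $p,\bar p$ and $k$, there is a set $J$ with $|J|\le4\kappa M/k$ such that every active user satisfies

$$(1-\alpha)G_{u,k}(a_u)-G_{u,k-6r}(\bar a_u)\ \le\ H^J_{u,k}\ \le\ (1-\alpha)G_{u,k-2r}(a_u)-G_{u,k-4r}(\bar a_u).\tag{3}$$

*Proof.* If $k\le\kappa$, take all $2M$ coordinates and use monotonicity in $k$.

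Otherwise $r\ge\alpha k/2$. Include each coordinate in $J$ independently with probability $\rho$. The lists for the vectors $a_u$ and $\bar a_u$ have, in total, at most $4nM$ nonempty prefixes of length at most $k$. For a prefix of length $j$, Bernstein's inequality bounds the probability that its number of sampled coordinates differs from $\rho j$ by at least $\rho r$ by

$$2\exp\big(-\rho r^2/(3k)\big)\le2\exp(-\kappa\alpha^2/12)=1/(16nM).$$

Also, $|J|>4\rho M$ has probability at most $1/2$ by Markov's inequality. Hence some $J$ avoids all these events.

Fix this $J$, an index $j\in\{k-r,k-5r\}$, and $z\in\{a_u,\bar a_u\}$. A prefix of length $j+r$ contains more than $\rho j$ sampled coordinates. A prefix of length at most $j-r$ contains fewer than $\rho j$. Consequently,

$$G_{u,j+r}(z)\le G^J_{u,\lceil\rho j\rceil}(z)\le G_{u,j-r}(z),$$

which gives (3). $\square$

Let $\mathcal H_k$ be the family of all sets $\{u:H^J_{u,k}>y\}$, as $p,\bar p$, the real number $y$, and the set $J$ with $|J|\le4\kappa M/k$ vary. This family is deterministic.

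**Lemma 7.** There is a number $Q=\widetilde O(M)$ such that, with probability at least $1-\delta/2$, the following hold in every round:

$$\sum_{u\text{ active}}1/q_u=\widetilde O(n),\qquad \sum_{u=1}^N1/q_u=\widetilde O(N),\tag{4}$$

$$|D|\le2^j\big(2|D\cap P_j|+Q/k\big)\quad\text{for all }k\le M,\ D\in\mathcal H_k,\ 0\le j\le\ell+1.\tag{5}$$

*Proof.* The variables $1/q_u$ are independent, lie in $[0,2n]$, and have mean $1+\ell/2$. By the Chernoff bound, a sum of them exceeds twice its mean plus $2n\log(1/\delta')$ with probability at most $\delta'$. Taking $\delta'=\delta/(4(T+1))$ gives (4) with failure probability at most $\delta/4$.

For fixed $J$, a member of $\mathcal H_k$ is determined by the signs of $y$ and of

$$a_{ui}-a_{ui'},\qquad \bar a_{ui}-\bar a_{ui'},\qquad (1-\alpha)(a_{ui}-a_{ui'})-(\bar a_{uv}-\bar a_{uv'})-y,$$

over active users $u$ and $i,i',v,v'\in J$. These are at most $4n(2M)^4$ affine functions of at most $2|J|+1$ variables. By the standard count of faces in a hyperplane arrangement, $m_1$ affine functions of $m_2$ variables have at most $(2m_1+1)^{m_2}$ sign patterns. There are at most $(2M+1)^{4\kappa M/k}$ choices of $J$. Thus $\log|\mathcal H_k|=\widetilde O(M/k)$.

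Let $j\le\ell$. Inequality (5) is immediate if $|D|\le2^jQ/k$. Otherwise, the Chernoff bound gives

$$\mathbb P\big(|D\cap P_j|<2^{-j-1}|D|\big)\le e^{-Q/(8k)}.$$

For a large enough $Q=\widetilde O(M)$ with $Q\ge M$, a union bound over rounds, $k$, $D$ and $j$ has failure probability at most $\delta/4$. For $j=\ell+1$, (5) holds because $|D|\le n\le2^j$. $\square$

### B.3 Extrapolating Prices

**Lemma 8.** Suppose the event of Lemma 7 holds, and let $1\le m\le\ell+1$. Let $B$ satisfy $|B-\Theta|\le\tau$, with $B_u=\Theta_u$ for $u\in P_m$. For any $p,p'\ge0$ and bundles $x_u$, put $\zeta_u=e_u(x_u,p;B)+e_u(x_u,p';B)$. Then

$$(1-7\alpha)\gamma(p)\le\gamma(\bar p)+\widetilde O(\lambda+Z),\qquad\text{where } Z=\sum_u\frac{\zeta_u}{\max(q_u,2^{-m})}.$$

*Proof.* Fix $k$, take $J$ from Lemma 6, and write $H_u=H^J_{u,k}$ and $\theta_u=\|B_u-\Theta_u\|_\infty$. Apply Lemma 5, with $k-2r$ in place of $k$, to the right side of (3). Since $r+1>\alpha k$,

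$$H_u\le4\theta_u+\frac{4\zeta_u}{\alpha k}.\tag{6}$$

For $y\ge0$, let $j(y)$ be the least $j\in\{0,\dots,m-1\}$ with $8n\mu2^{-j}\le y$. Set $j(y)=m$ if there is none. Every $u\in P_{j(y)}$ has $4\theta_u\le y/2$. For such a user, (6) shows that $H_u>y$ implies $y<8\zeta_u/(\alpha k)$.

Now use the identity $\sum_u(H_u)_+=\int_0^\infty|\{u:H_u>y\}|\,dy$. Where $j(y)=0$, all users lie in $P_0$ and no sampling bound is needed. Where $j(y)=j\ge1$, apply (5) at level $j$. The set of such $y$ has length at most $16n\mu2^{-j}$. Therefore

$$\sum_u(H_u)_+\le\sum_{j=0}^m2^{j+1}\sum_{u\in P_j}\frac{8\zeta_u}{\alpha k}+\frac{16mn\mu Q}{k}\le\frac1k\Big(\frac{32Z}{\alpha}+16mn\mu Q\Big).$$

Sum the left inequality of (3) over $u$ and $k$. Since $\sum_{k\le M}1/k\le\iota$ and $n\mu Q=\widetilde O(\lambda)$,

$$(1-\alpha)\sum_{u,k}G_{u,k}(a_u)\le\sum_{u,k}G_{u,k-6\lfloor\alpha k\rfloor}(\bar a_u)+\widetilde O(\lambda+Z).$$

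Monotonicity in the index gives

$$\sum_kG_{u,k-6\lfloor\alpha k\rfloor}(\bar a_u)\le\int_0^\infty G_{u,\lceil(1-6\alpha)y\rceil}(\bar a_u)\,dy=\frac1{1-6\alpha}\sum_kG_{u,k}(\bar a_u).$$

The last sum in (1) has nonnegative coefficients, and $(1-\alpha)p\le\bar p$. Hence

$$(1-\alpha)\gamma(p)\le\frac{\gamma(\bar p)}{1-6\alpha}+\widetilde O(\lambda+Z).$$

Multiplying by $1-6\alpha$ completes the proof. $\square$

### B.4 Proof of Lemma 2

Work on the event of Lemma 7. Define

$$V_j=V+(\Theta-V)_+\circ\mathbf 1_{P_j},\qquad V_j^+=V+K(\Theta-V)_+\circ\mathbf 1_{P_j}.$$

Then $V_j=(1-\alpha)V+\alpha V_j^+$, $V_{\ell+1}=V$ and $V_0\ge\Theta$. Let $\pi^j$ be an equilibrium price for $V_j^+$. Set $p^{\ell+1}=p$, and

$$p^j=(1-\alpha)p^{j+1}+\alpha\pi^j\qquad(j=\ell,\dots,0).$$

By convexity and monotonicity, $g(p^j;V_j)\le(1-\alpha)g(p^{j+1};V_{j+1})+\alpha W(V_j^+)$. Condition (b) and downward induction give

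$$g(p^j;V_j)\le W(V)+2^{-j}\Lambda.\tag{7}$$

Take $X$ from (c). Then

$$\gamma(p^0)\le g(p^0;V_0)-\Theta(X)\le\Lambda+V(X)-\Theta(X)\le2\Lambda.$$

Fix $j\le\ell$ and put $B=\min(V_{j+1},\Theta)$. By (a), $B$ satisfies the conditions of Lemma 8 with $m=j+1$.

Let $\pi$ be either $p^{j+1}$ or $\pi^j$. By (7), or by (b) and $V_{j+1}\le V_j^+$, we have $g(\pi;V_{j+1})\le V(X)+2^{-j}\Lambda$. The numbers

$$b_u=\psi_u(\pi;V_{j+1})-\sum_{i\in X_u}(V_{ui}-\pi_i)$$

are nonnegative, and their sum is therefore at most $2^{-j}\Lambda$. Since $V-(V-\Theta)_+\le B\le V_{j+1}$,

$$e_u(X_u,\pi;B)\le b_u+\sum_{i\in X_u}(V_{ui}-\Theta_{ui})_+.$$

Divide by $\max(q_u,2^{-j-1})$ and sum over users. By (c), the result is at most $2\Lambda+\Lambda$ for each choice of $\pi$. Lemma 8 thus applies with $Z\le6\Lambda$, and gives

$$(1-7\alpha)\gamma(p^{j+1})\le\gamma(p^j)+\widetilde O(\Lambda+\lambda).$$

Since $(1-7\alpha)^{\ell+1}\ge1/2$, iterating gives $\gamma(p)=\widetilde O(\Lambda+\lambda)$. Finally, $W(\Theta)\le W(V_0^+)\le W(V)+\Lambda$. $\square$

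## C PROOFS FOR CONTEXTUAL ALLOCATION AND PRICING

### C.1 Validity of the Confidence Intervals

*Proof of Lemma 1.* For every round and pair, generate an independent copy of the reward for each pool, and one more for discarded observations. Reveal the copy that corresponds to the destination of the observation. The destination is chosen before the reward is seen, so the law of the process is unchanged.

Whether test $s$ is reached, and which allocation it selects, depend only on the priorities, the pools below $s$, and the pairs already stored in pool $s$. By induction on $s$ and on rounds, the pairs stored in pool $s$ are determined by the priorities and the reward copies of lower pools.

Condition on those variables. The design of pool $s$ is then fixed, and its noises $\xi_k$ are independent. Dropping indices,

$$\langle\hat f-f,\phi\rangle=\sum_k(\phi^{\mathsf T}A^{-1}\phi_{i_k})\xi_k-\phi^{\mathsf T}A^{-1}f.$$

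The sum is sub-Gaussian with parameter at most $\eta\|\phi\|_{A^{-1}}$. The last term has magnitude at most $\|\phi\|_{A^{-1}}$. Each interval therefore fails with probability at most $\delta/(2NMT(S+1))$, and a union bound finishes the proof. $\square$

### C.2 Regret Bounds

Assume the events of Lemmas 1 and 7. Then $L^s\le\Theta\le U^s$, and Lemma 2 applies.

The matrices $V^s$ are nonincreasing in $s$. For $s\ge1$,

$$\min(L^s,V^s)=\min(L^s,V^{s-1})\ge\min(L^{s-1},V^{s-1}).$$

Hence $\mathcal B_s\subseteq\mathcal B_{s-1}$ and $\mathcal C_s\subseteq\mathcal C_{s-1}$.

**Lemma 9.** The pair $(X,p)$ produced by Step 3 has residual gap $\widetilde O(nM\epsilon_h)$.

*Proof.* If $h=0$, the gap is at most $2nM$, because $0\le p\le1$. Suppose $h\ge1$, so that tests $1,\dots,h$ have passed. Define

$$V'=\max(V,U^h-\tau),\qquad E=(U^h-L^h-\tau)_+.$$

We have $U^h-\tau\le V^h\le L^h+\epsilon_h+E$. It follows that

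$$V'\in\mathcal B_h,\qquad 0\le V'-V\le E,\qquad V'\le L^h+(4K+1)\epsilon_h+E.\tag{8}$$

*Step 1: bounds for every candidate.* Every $X'\in\mathcal C_h$ has $I_h(X')\le\lambda\epsilon_h$. The inequality $(w-\tau_u)_+\le w^2/(4\tau_u)$ gives

$$E(X')\le\frac{I_h(X')}{4n\mu}\le M\epsilon_h.\tag{9}$$

Also, $E_{ui}\le w^h_{ui}\le\mu+(w^h_{ui})^2/\mu$. Using (4), (8) and $\mu\le\epsilon_h$,

$$\sum_{(u,i)\in X'}\frac{(V'_{ui}-\Theta_{ui})_+}{q_u}\le(4K+2)\epsilon_hM\sum_u\frac1{q_u}+\frac{I_h(X')}{\mu}=\widetilde O(nM\epsilon_h).\tag{10}$$

Thus $V'$ satisfies condition (c) of Lemma 2 with $\Lambda=\widetilde O(nM\epsilon_h)$. It satisfies (a) by definition.

*Step 2: condition (b).* Put $\Delta^r=U^r-L^r$. This is nonincreasing in $r$, and $\Delta^0\le\epsilon_0$. The lower boundary of $\mathcal B_h$ gives

$$\Theta-V'\le\max\Big\{\Delta^h,\ \max_{r\le h}(\Delta^r-\epsilon_r)\Big\}.$$

Consider one entry. If $\Delta^r\le\epsilon_r$ for all $r\le h$, the right side is at most $\epsilon_h$. Otherwise, let $r\ge1$ be the first index with $\Delta^r>\epsilon_r$. Then $w^r>\epsilon_r$, and the right side is at most $\Delta^{r-1}\le2\epsilon_r$. Hence

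$$(\Theta-V')_+\le\epsilon_h+\sum_{r=1}^h2\epsilon_r\mathbf 1\{w^r>\epsilon_r\}.\tag{11}$$

Fix $j\le\ell$. Starting from $Y^{h+1}=V'$, define

$$Y^r=Y^{r+1}+2K\epsilon_r\,\mathbf 1\{w^r>\epsilon_r\}\circ\mathbf 1_{P_j}\qquad(r=h,\dots,1).$$

Then

$$V'\le Y^r\le V^h+4K\epsilon_h+4K\epsilon_r\le V^{r-1}+4K\epsilon_{r-1},$$

so $Y^r\in\mathcal B_{r-1}$. Since test $r$ passed, an optimal allocation for $Y^r$ has $I_r\le\lambda\epsilon_r$. Each of its pairs on which $Y^r\ne Y^{r+1}$ contributes at least $2^j\epsilon_r^2$ to $I_r$. There are thus at most $2^{-j}\lambda/\epsilon_r$ such pairs, and

$$W(Y^r)-W(Y^{r+1})\le2K\lambda2^{-j}.$$

By (11), (4) and $|P_j|\le2^{-j}\sum_u1/q_u$,

$$W\big(V'+K(\Theta-V')_+\circ\mathbf 1_{P_j}\big)\le W(Y^1)+K\epsilon_hM|P_j|\le W(V')+2^{-j}\,\widetilde O(nM\epsilon_h).$$

Lemma 2 now gives

$$g(p';\Theta)\le W(V')+\widetilde O(nM\epsilon_h).\tag{12}$$

*Step 3: the allocation and the discount.* Let $X'$ be optimal for $V'$. Since $X$ is optimal for $V$, (8) and (9) give

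$$W(V')\le V(X')+E(X')\le V'(X)+M\epsilon_h.\tag{13}$$

Combining (12), (13) and (10), the last applied to $X$, yields $\operatorname{gap}(X,p')=\widetilde O(nM\epsilon_h)$. By (8),

$$\sum_i\max_{u:(u,i)\in X}(p'_i-L^h_{ui})_+\le\sum_{(u,i)\in X}(p'_i-V'_{ui})_++(4K+1)M\epsilon_h+E(X).$$

Lemma 3(iii), (13) and (9) bound the right side by $(4K+3)M\epsilon_h$. Lemma 3(ii) completes the proof. $\square$

*Proof of Theorem 1.* We first return to the original market. Step 4 changes only the prices of items with no residual capacity. It therefore neither increases the residual gap nor affects the acceptance of $X$.

At the final prices, the best surplus of user $u$ in the original market exceeds her residual best surplus by at most $2|F_u|$. This is clear if her residual demand is zero. Otherwise, maximality of $F$ implies that each of her cold pairs outside $F$ involves an item priced at one. Take a best original bundle without items priced at one. Delete its items in $F_u$, and then at most $|F_u|$ more to meet the residual demand. What remains has no cold pair, and each deletion costs at most one.

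The term $\langle c,p\rangle$ differs between the two markets by at most $|F|$, and $\Theta^*\ge\Theta$. By Lemmas 3(i) and 9, both losses of the round are at most

$$3|F|+\widetilde O(nM\epsilon_h).\tag{14}$$

Each cold observation has $\|\phi_i\|^2_{A^{-1}}>\mu/(4\beta^2)$. Lemma 4 therefore gives $\sum_t|F_t|\le NM+\widetilde O(\beta^2NR/\mu)$.

If $h=S$, the second term of (14) is $\widetilde O(\lambda)$. If $h<S$, test $h+1$ failed, so $nM\epsilon_h<2I_{h+1}(X)/\mu$. In that case every pair contributing to $I_{h+1}(X)$ is stored in pool $h+1$. By Lemma 4, (4) and $(w^s_{ui})^2\le\mu$, the total information stored in any one pool $s\ge1$ is at most

$$\sum_{u=1}^N\frac{M\mu+8\beta^2R\log(1+MT)}{q_u}=\widetilde O(NM\mu+\beta^2NR).$$

There are $S=O(\iota)$ such pools. Summing (14) over rounds gives

$$\mathcal R=\widetilde O\big(nM\mu T+NM+\beta^2NR/\mu\big).\tag{15}$$

If $(1+\eta)\sqrt{NR/(nMT)}\ge1$, the theorem follows from $\mathcal R\le nMT$. Otherwise $\mu$ is within a factor two of that quantity, and (15) gives the result. $\square$

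## D PROOFS FOR THE EFFICIENT, LOW-RANK AND REACTIVE SETTINGS

We use Theorem 2 of Abbasi-Yadkori et al. (2011) in the following form. Suppose $\|f\|_2\le1$, the features are predictable, and the noise is conditionally $\eta$-sub-Gaussian. Then, with probability at least $1-\delta'$, the ridge estimate with regularizer $I$ satisfies at all times

$$\|\hat f-f\|_A\le1+\eta\sqrt{\log\det A+2\log(1/\delta')}.\tag{16}$$

Applied to each user, this gives valid intervals for adaptive designs with $\beta=\widetilde O((1+\eta)\sqrt R)$.

*Proof of Theorem 2.* Keep the priorities, pool 0 and the residual market, with the radius $\beta$ taken from (16). The value of $\mu=2^{-S}$ is chosen below. Store all rewards of $X\setminus F$ in a single further pool, and write $L,U,w,I$ for its quantities.

In each round, start with $h=S$, the matrix $V=V^\circ=\max(L,U-\tau)$, and an optimal allocation $X$ for $V$. For every $j\le\ell$ and $1\le r<h$, compute an optimal allocation $X^{j,r}$ for

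$$Y^{j,r}=V+\sum_{s=r}^{h-1}2K\epsilon_s\,\mathbf 1\{w>\epsilon_s\}\circ\mathbf 1_{P_j}.$$

If some $I(X^{j,r})>\lambda\epsilon_r$, replace $(h,V,X)$ by $(r,Y^{j,r},X^{j,r})$ and repeat. Otherwise, take an equilibrium price $p'$ for $V$, set $p=\operatorname{cap}(p',X,L)$, and make the offer as in Step 4 of Algorithm 1.

Each replacement decreases $h$, so $O(\iota^3)$ programs are solved. Each replacement also preserves $V^\circ\le V\le V^\circ+8K\epsilon_h$, because $8K\epsilon_h+4K\epsilon_r\le8K\epsilon_r$ for $r<h$.

At termination, condition (a) of Lemma 2 holds. Moreover,

$$(\Theta-V)_+\le w\le2\epsilon_h+\sum_{r=1}^{h-1}2\epsilon_r\mathbf 1\{w>\epsilon_r\}.$$

Put $Y^{j,h}=V$. The counting argument in Step 2 of Lemma 9 gives $W(Y^{j,r})-W(Y^{j,r+1})\le2K\lambda2^{-j}$. Hence (b) holds with $\Lambda=\widetilde O(nM\epsilon_h)$.

We also have $V\le L+8K\epsilon_h+(w-\tau)_+$. As in (10), condition (c) holds with $\Lambda=\widetilde O(nM\epsilon_h)+I(X)/\mu$, and this also bounds $V(X)-\Theta(X)$. By Lemma 3(iii), $p'_i\le V_{ui}$ on $X$. As in (9), capping then costs at most $8KnM\epsilon_h+I(X)/(4\mu)$.

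Either $h=S$ or $I(X)>\lambda\epsilon_h$. By Lemma 2, the residual gap is therefore $\widetilde O(\lambda+I(X)/\mu)$. The summation leading to (15) applies unchanged.

For part (a), take $\mu$ to be a power of two within a factor two of $(1+\eta)R\sqrt{N/(nMT)}$.

For part (b), use the standard basis of $\mathbb R^M$ as item features. The ridge estimates separate over pairs, so (16) applies to each pair in dimension one, with $\beta=\widetilde O(1+\eta)$. Then (15) holds with $R=M$. Take $\mu$ within a factor two of $(1+\eta)\sqrt{N/(nT)}$.

In either part, if the target value of $\mu$ is at least one, use $\mathcal R\le nMT$. Otherwise, in part (b), $nT>N$ and the term $NM$ is absorbed. $\square$

*Proof of Theorem 3.* Use one pool and no residual market. Let $[L,U]$ be the intervals from (16), intersected with $[0,1]$, and put $w=U-L$. Choose an optimal allocation $X$ and an equilibrium price $p'$ for $U$. Offer $X$ at $p=\operatorname{cap}(p',X,L)$.

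On the confidence event, all offers are accepted and $g(p';\Theta^*)\le U(X)$. Lemma 3(iii) gives $p'_i\le U_{ui}$ on $X$. By Lemma 3(ii),

$$\operatorname{gap}(X,p)\le w(X)+n\sum_i\max_{u:(u,i)\in X}w_{ui}\le2n\sum_i\max_{u:(u,i)\in X}w_{ui}.$$

Over all rounds, maxima attained by first observations contribute at most $2nNM$. There are at most $MT$ other maxima. By Cauchy–Schwarz and Lemma 4, they contribute at most $2n\sqrt{8MTN\beta^2R\log(1+MT)}$. $\square$

## E PROOFS OF THE LOWER BOUNDS

In all instances, active users have demand $M$, so both losses split into nonnegative contributions from the items.

We use one standard fact. Suppose two instances differ by $\Delta$ in the means of certain pairs, and those pairs are always observed at most $k$ times in total. The chain rule bounds the KL divergence between the histories by $k\Delta^2/2$. Pinsker's inequality then bounds their total variation distance by $\Delta\sqrt k/2$.

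### E.1 Known Features

*Proof of Theorem 4(a).* This is an Assouad-type argument. Let $m=\lfloor n/2\rfloor\ge n/3$, and give every item capacity $m$. Keep $m$ *reference* users active throughout. From the others, form $\lfloor(N-m)/m\rfloor\ge N/(2n)$ disjoint groups of $m$ *test* users. Activate the groups in rotation, so that each is active in at most $3nT/N$ rounds.

Let each $\phi_i$ be a standard basis vector, with each vector used by at most $2M/R$ items. Set

$$v=\frac1{2\sqrt R},\qquad \epsilon=\frac15\sqrt{\frac{NR}{nMT}}\le v.$$

Reference users have all feature coordinates equal to $v$. Test users have coordinates $v\pm\epsilon$, with independent uniform signs. Assumption 2 holds.

Count a *mistake* whenever an active test user is offered an item of value $v-\epsilon$, or is not offered an item of value $v+\epsilon$. The optimal welfare of an item is $mv$ plus $\epsilon$ times its number of active users with value $v+\epsilon$. Hence the regret is at least $\epsilon$ times the number of mistakes.

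Each sign affects at most $6nMT/(NR)$ observations. Flipping it changes the law of the history by at most $\sqrt6/5<1/2$ in total variation. Averaged over the signs, each of the $mMT$ decisions is thus a mistake with probability at least $1/4$. Some instance has

$$\mathbb E\mathcal R^{SW}\ge\epsilon mMT/4\ge\sqrt{nMNRT}/60.\qquad\square$$

### E.2 Unknown Features and Reactive Constraints

Let $\Theta^0$ have all entries $1/2$. Let $\Theta^{ui}$ be obtained from it by lowering entry $(u,i)$ by $\epsilon$.

**Lemma 10.** Let all capacities equal $m$, where $1\le m\le n/2$. Suppose a rule depending only on the round and on past offers activates exactly $n$ users per round, and ensures that no pair is offered more than $9mT/N$ times. Put $\epsilon=\frac1{54}\sqrt{N/(mT)}$, and assume $n\epsilon\le1$. Then, on $\Theta^0$ or on some $\Theta^{ui}$,

$$\mathbb E[\mathcal R^{SW}+\mathcal R^I]\ge\min\Big\{\frac{nMT\epsilon}4,\ \frac{mT}{8N}\Big\}.$$

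*Proof.* Call a round-item pair *risky* if the item is offered to $m$ users at a price above $1/2-\epsilon$. Under $\Theta^0$, any other round-item pair costs at least $n\epsilon/2$. Indeed, either a unit is not offered and welfare $1/2$ is lost, or at least $n-m$ users without the item each have envy at least $\epsilon$. If the expected number of risky pairs is at most $MT/2$, the first bound follows.

Otherwise, let $Z_{ui}$ count the offers of $i$ to $u$ at prices above $1/2-\epsilon$. Some pair has $\mathbb E_0Z_{ui}\ge mT/(2N)$. The histories under $\Theta^0$ and $\Theta^{ui}$ are within total variation distance $1/36$. Since $Z_{ui}\le9mT/N$, we get $\mathbb E_{ui}Z_{ui}\ge mT/(4N)$.

Under $\Theta^{ui}$, each of these offers is rejected. The item then yields welfare at most $(m-1)/2$, while its optimum is $m/2$. This gives the second bound. $\square$

*Proof of Theorem 4(b).* All these matrices satisfy Assumption 2 in dimension two. Give every user and item the feature $(2^{-1/2},0)$. For $\Theta^{ui}$, change $f_u$ to $(2^{-1/2},-\sqrt\epsilon)$ and $\phi_i$ to $(2^{-1/2},\sqrt\epsilon)$.

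Take $m=\lfloor n/2\rfloor$, and rotate through $\lfloor N/n\rfloor$ disjoint groups of $n$ users. Each pair is offered at most $3nT/N\le9mT/N$ times. For $T\ge M^2N^3/n$, we have $n\epsilon\le1$, and both terms in Lemma 10 are at least $M\sqrt{nNT}/216$. Since $\mathcal R\ge(\mathcal R^{SW}+\mathcal R^I)/2$, the claim follows. $\square$

*Proof of Theorem 4(c).* Take one item with feature $1$ and capacity $m=1$. In each round, activate $n$ users with the fewest past offers. An active user has received at most $T/(N-n+1)\le2T/N$ offers, so no user ever receives more than $3T/N$.

For $T\ge n^2N^3$, we have $n\epsilon\le1$, and both terms in Lemma 10 are at least $n\sqrt{NT}/216$. Halving gives the claim. $\square$
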